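# On the Inequalities That Govern the NML Complexity of Multinomial Processing Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood (NML) complexity of a multinomial processing tree model changes when observations are added, trees are combined, or response categories are merged. Wu, Myung and Batchelder (2010) bounded several of these changes. This paper determines how far such bounds can be improved. For designs up to any fixed size, with no limit on the size of the trees or the number of categories, the only constraints are monotonicity and fractional subadditivity. The attainable complexity values are dense in the cone these constraints define and include its relative interior. Identified trees with one parameter and fixed numerical branches suffice. It follows that a bound stated by Wu et al. for $k$ equivalent subtrees and $km$ observations is false whenever $k,m\ge2$. Its coefficient $k$ must be replaced by $2k-1-(k-1)/m$, which is optimal. For subtrees with $J$ categories, we determine the largest additive violation to within a factor that tends to two as $J$ grows. We also show that, for small $\varepsilon$, on the order of $n^2/\varepsilon$ categories are necessary and sufficient to keep the complexity within $\varepsilon$ of $\ln(3/2)$ at all sample sizes up to $n$.

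## Introduction

Model selection by minimum description length (MDL) charges a model for the data it could have fitted. In the normalized maximum likelihood (NML) version of the principle, the charge is the logarithm of the sum of the maximized likelihoods of all possible data sets (Shtarkov, 1987; Rissanen, 2001). This sum is seldom available in closed form. It is therefore useful to know what the complexity of a model in one experiment implies about its complexity in another, which may have more trials, more treatments or coarser response categories.

For multinomial processing tree (MPT) models (Batchelder & Riefer, 1999), this question was taken up by Wu, Myung and Batchelder (2010), henceforth WMB. They proved that merging categories cannot raise complexity, and that a tree assembled from parts is no more complex than the sum of its parts. They also stated a sharper bound for the case of $k$ equivalent parts, in which each part is charged only for an equal share of the sample. That bound would hold if complexity were concave in sample size, as its Fisher information approximation (FIA) is. These results leave open which inequalities are valid in general.

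An example shows what has to be allowed for. A participant guesses among a very large number of alternatives, but favors $b$ unknown ones by a factor of up to $e^w$ each. In a small sample the responses are almost certainly distinct, and the best fit declares $b$ of them, or all of them if there are fewer, to be the favored ones. The complexity is then close to $w\min(N,b)$, which rises linearly with the sample size $N$ and then stops. If the model offers a choice among several pairs $(b,w)$, its complexity is close to the largest of the corresponding curves. It can thus rise, stay level, and rise again.

We show that this mechanism produces everything that is possible. Two families of inequalities hold for every model (Proposition 1). Any values satisfying them on designs of bounded size can be approximated by a one-parameter tree, and values in the relative interior are attained exactly (Proposition 2). For a single tree, the only constraints are that complexity does not decrease and complexity per observation does not increase (Proposition 3). The equal-share bound of WMB fails, and we find its optimal replacement (Proposition 4).

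Several earlier results are close to ours. Monotonicity and subadditivity in sample size are standard in universal coding (e.g., Boucheron, Garivier & Gassiat, 2009), and related composition bounds are known for information leakage (Kawamoto, Chatzikokolakis & Palamidessi, 2017). The fractional form of subadditivity is a direct consequence of an inequality of Finner (1992). Mourtada (2023) analyzed NML complexity, including its dependence on sample size, for Gaussian location models. In MPT modeling, Heck, Moshagen and Erdfelder (2014) studied the sample sizes at which FIA complexities change order.

The nearest analogue of our main result is geometric. Leader, Ranđelović and Räty (2021) showed that the uniform cover inequalities of Bollobás and Thomason (1995) describe the closed convex hull of the log projection volumes of bodies. Like them, we form a union of pieces on which the quantity of interest is additive. In their problem the attainable set is not dense in the cone from dimension four on, and interior points are reached only after rescaling. Here neither convex hulls nor rescaling are needed. We are not aware of an earlier determination of the attainable NML complexities.

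The next section gives the definitions. The section after it proves the characterization and applies it to combined trees. We then ask how many categories these effects require, and close with a summary. Three lemmas are collected in the Appendix.

## BMPT Models and MDL

### *Formal Definition of BMPT Models*

A binary MPT (BMPT) model is a finite full binary tree whose leaves are labeled with response categories. Each nonterminal node carries either a parameter $\theta_s\in(0,1)$ or a fixed number in $(0,1)$, which is the probability of moving to the upper child. Labels may be repeated, and a tree may have no parameters. The probability $p(x\mid\theta)$ of category $x$ is the total probability of the leaves labeled $x$. The model is *identified* if $\theta\mapsto p(\cdot\mid\theta)$ is one-to-one. Following WMB, a tree with a different parameter at each nonterminal node and a different category at each leaf is called a uBMPT model.

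The next two definitions cover multiple trees and merged categories together.

**Definition 1** (model over $T$). *Let $T$ be a finite nonempty partially ordered set. A model over $T$ is a collection of BMPT models $\mathcal A_t$, $t\in T$, with a common parameter vector, such that $\mathcal A_u$ is obtained from $\mathcal A_t$ by combining categories whenever $u<t$.*

**Definition 2** (design). *A design is a list $\mathbf t=(t_1,\dots,t_N)$ of elements of $T$. It calls for independent observations from $\mathcal A_{t_1},\dots,\mathcal A_{t_N}$. Lists that differ only in order are regarded as the same design. For $A\subseteq\{1,\dots,N\}$, $\mathbf t_A$ denotes the sublist indexed by $A$. The set of designs with at most $n$ entries is $\mathcal D_n$.*

If $T$ has one element, a design is a sample size. If no two elements of $T$ are comparable, we have an ordinary model with several trees, and a design specifies a sample size for each.

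### *Minimum Description Length*

Writing $p_t$ for the category probabilities of $\mathcal A_t$, the NML complexity of a design is

$$
C(\mathbf t)=\ln Z(\mathbf t),\qquad Z(\mathbf t)=\sum_{x_1,\dots,x_N}\ \sup_\theta\prod_{i=1}^N p_{t_i}(x_i\mid\theta). \tag{1}
$$

The empty design has complexity $0$. Summing over frequency vectors with their multinomial coefficients gives the same value. The restriction of $C$ to $\mathcal D_n$ is the *profile* of the model. For a single tree $\mathcal A$ we write $C_{\mathcal A}(N)$ and $Z_{\mathcal A}(N)$, dropping the subscript when there is no ambiguity.

We also apply (1) to arbitrary nonempty families of distributions on a finite set. Since the sum is finite, $C(\mathbf t)$ is continuous under uniform convergence of the category probabilities.

For an identified tree with $S$ parameters, the FIA complexity (Rissanen, 1996) is $\frac S2\ln\frac N{2\pi}$ plus a term that does not depend on $N$.

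## Theoretical Investigation of NML Complexity

### *Two Inequalities That Hold for Every Model*

**Proposition 1.** *The complexity of every model over $T$ has the following properties.*

*(a) If $\mathbf u$ is obtained from $\mathbf t$ by deleting entries and replacing entries with smaller elements of $T$, then $C(\mathbf u)\le C(\mathbf t)$.*

*(b) Let $\mathbf t$ have $N$ entries. Let numbers $\lambda_A\ge0$, indexed by the nonempty subsets of $\{1,\dots,N\}$, satisfy $\sum_{A\ni i}\lambda_A=1$ for each $i$. Then*

$$
C(\mathbf t)\le\sum_A\lambda_A\,C(\mathbf t_A).
$$

*Proof.* In (a), the data of $\mathbf u$ are a fixed function of the data of $\mathbf t$. Each likelihood under $\mathbf u$ is therefore a sum of likelihoods under $\mathbf t$, and the supremum of a sum is at most the sum of the suprema.

For (b), put $g_A(x_A)=\sup_\theta\prod_{i\in A}p_{t_i}(x_i\mid\theta)$. For every $\theta$,

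$$
\prod_{i=1}^Np_{t_i}(x_i\mid\theta)=\prod_A\Big(\prod_{i\in A}p_{t_i}(x_i\mid\theta)\Big)^{\lambda_A}\le\prod_Ag_A(x_A)^{\lambda_A}.
$$

Take the supremum over $\theta$, sum over the data, and apply Lemma 1. $\square$

Part (a) contains the NML inequality in Proposition 3 of WMB. Part (b) is called *fractional subadditivity*. Attaching a copy of one tree to every category of another amounts to observing both trees on each trial, so (b) contains their Proposition 6 for that construction. It is strictly stronger than ordinary subadditivity. For example, it gives $C(3)\le\frac32C(2)$, which excludes the monotone and subadditive sequence $1,1,2$.

### *Completeness of the Two Inequalities*

Let $\Gamma_n$ be the set of real functions on $\mathcal D_n$ that vanish at the empty design and satisfy (a) and (b). This is a closed convex cone containing every profile. Our main result is the converse.

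**Proposition 2.** *Let $n\ge1$ and $f\in\Gamma_n$, and put $K=\exp\max_{t\in T}f(t)$.*

1. *For every $\varepsilon>0$ and every integer $M\ge2(|T|+1)n^2K/\varepsilon$, there is a one-parameter model over $T$ whose profile is within $\varepsilon$ of $f$ at every design in $\mathcal D_n$. Each of its trees is identified and has at most $M^{|T|}+1$ categories.*
2. *If $f$ lies in the relative interior of $\Gamma_n$, there is a one-parameter model over $T$, with every tree identified, whose profile equals $f$.*

*Proof.* We construct a family of distributions, evaluate its profile, convert it to a tree, and finally remove the error.

*The family.* Fix an ordering of the entries of each nonempty design $\mathbf t=(t_1,\dots,t_N)\in\mathcal D_n$. By Lemma 2 there are weights $w_i=w_i(\mathbf t)$ with

$$
0\le w_i\le\ln K,\qquad\sum_{i=1}^Nw_i=f(\mathbf t),\qquad\sum_{i\in A}w_i\le f(\mathbf t_A)\ \text{ for all }A. \tag{2}
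$$

Let $[M]=\{1,\dots,M\}$, and take as categories the vectors $x=(x_u)_{u\in T}\in[M]^T$. An observation of type $t$ records only the coordinates $x_u$ with $u\le t$.

A *pattern* consists of a nonempty design $\mathbf t\in\mathcal D_n$, values $a_1,\dots,a_N\in[M]$, and a strength $s\in[0,1]$. It defines the distribution on $[M]^T$ proportional to

$$
r(x)=\exp\big(s\max\{w_i:x_{t_i}=a_i\}\big),
$$

where the maximum of the empty set is $0$. Let $\mathcal P$ be the family of all these distributions.

Fix a pattern, and let $y$ be an observation of type $t$. Define

$$
v_t(y)=\exp\big(s\max\{w_i:t_i\le t,\ y_{t_i}=a_i\}\big).
$$

Let $X$ be uniform on $[M]^T$, and put $\delta=nK/M$. Since $1\le r\le K$, and $r(X)=1$ except with probability at most $n/M$, we have $1\le Er(X)\le1+\delta$.

Given that the recorded part of $X$ is $y$, we have $r(X)\ge v_t(y)$. Equality holds unless $X_{t_i}=a_i$ for some $i$ with $t_i\not\le t$, an event of conditional probability at most $n/M$. Hence

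$$
v_t(y)\le E[r(X)\mid y]\le v_t(y)+\delta\le(1+\delta)v_t(y).
$$

The probability of $y$ under the pattern, divided by its probability under the uniform distribution, is $\rho_t(y)=E[r(X)\mid y]/Er(X)$. Therefore

$$
e^{-\delta}v_t(y)\le\rho_t(y)\le e^{\delta}v_t(y). \tag{3}
$$

*Its profile.* Let $\mathbf u=(u_1,\dots,u_L)\in\mathcal D_n$ be nonempty, and let $Y_1,\dots,Y_L$ be independent uniform observations of these types. Equation (1) becomes

$$
Z_{\mathcal P}(\mathbf u)=E\sup_{\text{patterns}}\ \prod_{j=1}^L\rho_{u_j}(Y_j).
$$

For a lower bound, choose the pattern with design $\mathbf u$, strength $1$, and $a_j=(Y_j)_{u_j}$. Then $v_{u_j}(Y_j)\ge e^{w_j(\mathbf u)}$ for each $j$. By (2) and (3),

$$
Z_{\mathcal P}(\mathbf u)\ge e^{f(\mathbf u)-n\delta}.
$$

For an upper bound, call $j$ a *repeat* if $Y_j$ agrees with an earlier observation in some coordinate that both record. Let $R$ be the number of repeats. Given the earlier observations, $j$ is a repeat with probability at most $n|T|/M$. It follows that

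$$
EK^R\le(1+n|T|K/M)^n\le e^{|T|n\delta}.
$$

Now fix the data and any pattern, with design $\mathbf t$. For each $j$ that is not a repeat and has $v_{u_j}(Y_j)>1$, choose an index $i(j)$ attaining the maximum in $v_{u_j}(Y_j)$. These indices are distinct. Indeed, two observations sharing the index $i$ would both record the value $a_i$ in coordinate $t_i$, and the later one would be a repeat.

Let $A$ be the set of chosen indices. Since $t_{i(j)}\le u_j$, the design $\mathbf t_A$ is obtained from $\mathbf u$ by deleting and lowering entries. By (2) and property (a) of $f$,

$$
\sum_{i\in A}w_i(\mathbf t)\le f(\mathbf t_A)\le f(\mathbf u).
$$

Each repeat contributes a factor of at most $K$. Thus $\prod_jv_{u_j}(Y_j)\le e^{f(\mathbf u)}K^R$ for all patterns simultaneously. Combining the bounds gives

$$
-n\delta\le C_{\mathcal P}(\mathbf u)-f(\mathbf u)\le(|T|+1)n\delta\le\varepsilon/2. \tag{4}
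$$

*The tree.* There are finitely many pairs $(\mathbf t,(a_1,\dots,a_N))$. Divide $[0,1]$ into equal intervals, one for each pair. On each interval, let the strength move linearly from $0$ to $1$ and back. Every pattern of strength $0$ gives the uniform distribution, so this defines a continuous curve $\gamma$ whose image is $\mathcal P$.

Lemma 3 approximates $\gamma$ uniformly by an identified one-parameter tree with one extra category $*$. Form $\mathcal A_t$ by combining the categories that agree in all coordinates $u\le t$, keeping $*$ separate. The result is a model over $T$ in which every tree is identified. For a sufficiently close approximation, its profile is within $\varepsilon/2$ of that of $\mathcal P$. Together with (4), this proves part 1.

*Exact values.* Let $f$ lie in the relative interior. Choose a simplex $\Sigma\subseteq\Gamma_n$ and a number $\varepsilon>0$ such that $\Sigma$ contains the closed ball $\Omega$ of radius $\varepsilon$ about $f$. The ball is taken in the maximum norm, within the linear span of $\Gamma_n$.

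Choose weights (2) at the vertices of $\Sigma$, and extend them affinely. They satisfy (2) for every $g\in\Sigma$, with a common value of $K$. With one sufficiently large $M$, the curves $\gamma_g(\theta)$ are jointly continuous on the compact set $\Sigma\times[0,1]$. Hence one degree $D$ in Lemma 3 serves for all $g$.

The profile $\Phi(g)$ of the resulting model is continuous in $g$ and satisfies $\|\Phi(g)-g\|_\infty\le\varepsilon$. It also lies in $\Gamma_n$ by Proposition 1. Consequently $g\mapsto f+g-\Phi(g)$ maps $\Omega$ continuously into itself. By Brouwer's theorem it has a fixed point, and at that point $\Phi(g)=f$. $\square$

The closure of the set of profiles is therefore exactly $\Gamma_n$. Any non-strict inequality between continuous functions of the profile, linear or not, that holds for all BMPT models is a consequence of (a) and (b). Restricting attention to identified models, or to models with one parameter, yields no further inequality of this kind.

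### *Complexity as a Function of Sample Size*

For a single tree the cone has a simple description.

**Proposition 3.** *Let $n\ge2$. A sequence $f(1),\dots,f(n)$ is a limit of NML complexity sequences of BMPT models if and only if*

$$
0\le f(N)\le f(N+1)\le\frac{N+1}{N}f(N),\qquad1\le N<n. \tag{5}
$$

*In that case, for every $\varepsilon>0$ and every integer $M\ge4n^2e^{f(1)}/\varepsilon$, an identified one-parameter tree with $M+1$ categories approximates $f$ to within $\varepsilon$. If all inequalities in (5) are strict, some identified one-parameter tree attains $f$ exactly.*

*Proof.* Property (a) says that $f$ is nonnegative and nondecreasing. Property (b), with weight $1/N$ on each $N$-element subset of $N+1$ observations, gives the last inequality in (5). Conversely, if $f(N)/N$ is nonincreasing, then

$$
\sum_A\lambda_Af(|A|)\ge\frac{f(N)}N\sum_A\lambda_A|A|=f(N).
$$

Thus (5) describes $\Gamma_n$, and strict solutions are interior points. Apply Propositions 1 and 2 with $|T|=1$. $\square$

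Two consequences deserve mention. First, Proposition 8 of WMB shows that stacking $d$ layers of a tree adds exactly $\frac S2\ln d$ to its FIA complexity. The NML complexity of the stacked tree is $C(dN)$. It lies between $C(N)$ and $d\,C(N)$, and neither bound can be improved.

Second, $f(N)=\sqrt N$ satisfies (5) strictly, and so do all small perturbations of it. We may therefore prescribe an arbitrary ranking of finitely many models at each $N\le n$, and realize all these rankings by identified one-parameter trees on the same categories. The FIA complexities of those trees have the same order at every sample size. A stable FIA order thus does not ensure a stable NML order.

### *Effects of Attaching Equivalent Trees*

Let $\mathcal A$ have $k$ categories. Write $\mathcal A[\mathcal B]$ for the tree obtained by replacing these categories with $k$ copies of $\mathcal B$, each having its own parameters and categories. Let $G_{\mathcal A}(\mathbf N)>0$ be the maximized multinomial probability of the frequency vector $\mathbf N=(N_1,\dots,N_k)$ under $\mathcal A$. The likelihood factors over the disjoint parameter sets, so

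$$
Z_{\mathcal A[\mathcal B]}(N)=\sum_{N_1+\dots+N_k=N}G_{\mathcal A}(\mathbf N)\prod_{i=1}^kZ_{\mathcal B}(N_i). \tag{6}
$$

Since $\sum_{\mathbf N}G_{\mathcal A}(\mathbf N)=Z_{\mathcal A}(N)$, this gives the bound in Proposition 6 of WMB:

$$
C_{\mathcal A[\mathcal B]}(N)\le C_{\mathcal A}(N)+\max_{\mathbf N}\sum_iC_{\mathcal B}(N_i). \tag{7}
$$

The first remark after that proposition states that the maximum may be replaced by the value at an equal allocation. With $N=km$, the assertion is

$$
C_{\mathcal A[\mathcal B]}(km)\le C_{\mathcal A}(km)+k\,C_{\mathcal B}(m). \tag{8}
$$

The next proposition shows that (8) fails for every $\mathcal A$ as soon as $k,m\ge2$, and gives the correct coefficient.

**Proposition 4.** *Let $k\ge2$, $m\ge1$ and $\kappa=2k-1-(k-1)/m$. For every $\mathcal A$ with $k$ categories and every $\mathcal B$,*

$$
C_{\mathcal A[\mathcal B]}(km)\le C_{\mathcal A}(km)+\kappa\,C_{\mathcal B}(m).
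$$

*For every such $\mathcal A$, every $\kappa'<\kappa$ and every constant $c$, there is an identified one-parameter tree $\mathcal B$ with*

$$
C_{\mathcal A[\mathcal B]}(km)>C_{\mathcal A}(km)+\kappa'C_{\mathcal B}(m)+c.
$$

*Proof.* Consider an allocation of $km$ observations, and let $L$ be the number of indices with $1\le N_i<m$. Then $L\le k-1$. By (5), each of these indices contributes at most $C_{\mathcal B}(m)$ to the sum in (7). Every other index contributes at most $(N_i/m)C_{\mathcal B}(m)$, and these other indices receive at most $km-L$ observations. The sum is therefore at most

$$
\Big(L+\frac{km-L}m\Big)C_{\mathcal B}(m)\le\kappa\,C_{\mathcal B}(m).
$$

For the second statement, let $a>0$ and $f(N)=a\max(1,N/m)$ for $1\le N\le km$. This sequence satisfies (5), so Proposition 3 supplies a tree $\mathcal B$ whose complexity is within $1$ of $f$. The allocation $\mathbf N^*=(km-k+1,1,\dots,1)$ has $\sum_if(N_i^*)=\kappa a$. Retaining only this term of (6) gives

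$$
C_{\mathcal A[\mathcal B]}(km)\ge\kappa a-k+\ln G_{\mathcal A}(\mathbf N^*),
$$

whereas $|C_{\mathcal B}(m)-a|\le1$. Let $a\to\infty$. $\square$

The attached trees can thus contribute almost twice the amount allowed by (8). The bound is correct, however, when they are uBMPT models.

**Proposition 5.** *If $\mathcal B$ is a uBMPT model with $J\ge2$ categories, then $C_{\mathcal B}(N)$ is concave in $N\ge0$, and (8) holds.*

*Proof.* By Proposition 2 of WMB, $Z_{\mathcal B}(N)$ equals the sum $R_J(N)$ for the unconstrained multinomial model. The formula of Mononen and Myllymäki (2008) for this sum is

$$
R_J(N)=\sum_{i=0}^N\binom Ni\frac{\Gamma(J-1+i)}{\Gamma(J-1)N^i}=\frac1{\Gamma(J-1)}\int_0^\infty\Big(1+\frac yN\Big)^Ny^{J-2}e^{-y}\,dy,
$$

where the second equality follows from the binomial theorem. The function $N\ln(1+y/N)$ is the perspective of a concave function, so it is jointly concave in $N>0$ and $y>0$. The integrand is therefore jointly log-concave.

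Integrating one variable out of a log-concave function preserves log-concavity (Prékopa, 1973). Hence the logarithm of the integral is concave in real $N>0$. By dominated convergence the right-hand side tends to $1=R_J(0)$ as $N\downarrow0$. Jensen's inequality in (7) now gives (8). $\square$

## Issues of Model Size

The trees constructed above have many categories. In an application the number of categories is set by the experiment, so we now ask how the effects just described depend on it.

### *The Length of a Plateau*

The category count in Proposition 3 has the factors $e^{f(1)}$, $n^2$ and $1/\varepsilon$. Exponential dependence on $f(1)$ is unavoidable, because $Z(1)\le J$ for a model with $J$ categories. The factor $n^2/\varepsilon$ was used to make repeated responses rare. The following lower bound shows that no other construction can avoid it.

**Proposition 6.** *Consider any family of distributions on $J$ categories with $4/3\le Z(1)\le5/3$. For every $n\ge3$,*

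$$
Z(n)-Z(1)\ge10^{-4}\min(1,n^2/J).
$$

*Proof.* Put $K=Z(1)$ and $\eta=Z(n)-Z(1)$. We may replace the family by its closure. Let $G(y)$ be the largest probability it assigns to category $y$, and discard categories with $G(y)=0$. Choose a member $p_y$ with $p_y(y)=G(y)$.

For a sequence $\mathbf x=(x_1,\dots,x_n)$, let $\pi(\mathbf x)$ be its maximized likelihood, and let $F_i(\mathbf x)=\prod_lp_{x_i}(x_l)$. Then $F_i\le\pi$. The total masses of $F_i$ and $\pi$ are $K$ and $K+\eta$, respectively. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

*The distributions $p_y$ are close to $G/K$ on average.* We have $\|F_1-F_2\|\le2\eta$. Taking successive marginals gives

$$
\begin{aligned}
\sum_{y,x,z}\big|G(y)p_y(x)p_y(z)-G(x)p_x(y)p_x(z)\big|&\le2\eta,\\
\sum_{y,x}\big|G(y)p_y(x)-G(x)p_x(y)\big|&\le2\eta,\\
\Big\|\sum_yG(y)p_y-G\Big\|&\le2\eta.
\end{aligned} \tag{9}
$$

Define $\Delta(y)=\sum_xp_y(x)\|p_y-p_x\|$. The first two lines of (9) and the triangle inequality give $\sum_yG(y)\Delta(y)\le4\eta$.

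For any $y,y'$, we have $\sum_x\min(p_y(x),p_{y'}(x))\ge2-K\ge1/3$. Multiply the inequality $\|p_y-p_{y'}\|\le\|p_y-p_x\|+\|p_{y'}-p_x\|$ by this minimum and sum over $x$. The result is

$$
\|p_y-p_{y'}\|\le3\Delta(y)+3\Delta(y').
$$

Multiplying by $G(y')$, summing over $y'$, and using the last line of (9), we obtain $\|Kp_y-G\|\le3K\Delta(y)+14\eta$. Therefore

$$
\sum_yG(y)\,\|p_y-G/K\|\le26\eta. \tag{10}
$$

*Repeated responses force an increase.* Put

$$
B=\binom{n-1}2,\qquad u(x)=\min(1,BG(x)),\qquad w(x)=\frac{u(x)}{BG(x)}\le1,\qquad U=\sum_xu(x)G(x).
$$

Consider the weighted count of coincidences

$$
W(\mathbf x)=\sum_{2\le i<j\le n}\mathbf 1\{x_i=x_j\}\,w(x_i).
$$

Under independent sampling from $p_y$, its mean is $\sum_xp_y(x)\cdot u(x)p_y(x)/G(x)$. The second factor of each term lies in $[0,1]$, so this mean is at most $1$. Replace the first factor by $G(x)/K$ using (10), and then apply the last line of (9). This gives

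$$
\sum_{\mathbf x}WF_1\le\frac{U+2\eta}K+26\eta\le\frac34U+28\eta. \tag{11}
$$

Next define the measure

$$
\nu(\mathbf x)=\sum_{2\le i<j\le n}\mathbf 1\{x_i=x_j\}\,w(x_i)F_i(\mathbf x).
$$

It satisfies $\nu\le W\pi$, and its total mass is $B\sum_yw(y)G(y)^2=U$.

In the term indexed by $(i,j)$, condition on $x_i=x_j=y$. The other observations are then independent with distribution $p_y$. The pair $(i,j)$ contributes at most $1$ to $W$. Pairs sharing one index with it contribute at most $2(n-3)G(y)w(y)\le2(n-3)/B\le1$ in expectation. The remaining pairs contribute at most $1$ in expectation. Thus $\sum W\nu\le3U$, and Markov's inequality gives $\nu(W>24)\le U/8$.

Since $\pi-F_1$ is nonnegative with mass $\eta$, (11) now yields

$$
\frac78U\le\nu(W\le24)\le\sum_{W\le24}W\pi\le\sum WF_1+24\eta\le\frac34U+52\eta.
$$

Hence $U\le416\eta$.

Finally, the categories with $G(x)\ge K/(2J)$ have total $G$-mass at least $K/2\ge2/3$. Since $B\ge n^2/9$, each of them has $u(x)\ge\frac2{27}\min(1,n^2/J)$. Therefore $U\ge\frac4{81}\min(1,n^2/J)$, and $\eta\ge\min(1,n^2/J)/8424$. $\square$

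Suppose $n\ge3$, $0<\varepsilon\le10^{-5}$, and the complexity of a model is within $\varepsilon$ of $\ln(3/2)$ for all $1\le N\le n$. Then $Z(n)-Z(1)\le4\varepsilon$, so Proposition 6 forces $J\ge n^2/(40000\,\varepsilon)$. By Proposition 3, $\lceil6n^2/\varepsilon\rceil+1$ categories suffice. The smallest possible number of categories is thus of exact order $n^2/\varepsilon$.

### *Equal Allocation With a Limited Number of Categories*

The number of categories also limits how fast complexity can rise.

**Proposition 7.** *For any family of distributions on $J$ categories and any $N\ge0$,*

$$
Z(N+1)\le\frac{N+J}{N+1}Z(N).
$$

*In particular, $C(N)-C(m)\le(J-1)\ln(N/m)$ whenever $N\ge m\ge1$.*

*Proof.* For a frequency vector $\mathbf x$, let $P_p(\mathbf x)$ be its multinomial probability under $p$, and let $G(\mathbf x)$ be the supremum of this probability over the family. Let $\mathbf e_j$ be the $j$th unit vector.

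Take a frequency vector $\mathbf y$ with total $N+1$, and put $q_j=y_j/(N+1)$. If $P_p(\mathbf y)>0$ and $y_j>0$, then $P_p(\mathbf y-\mathbf e_j)=P_p(\mathbf y)\,q_j/p_j$. By the Cauchy–Schwarz inequality,

$$
\sum_{j:y_j>0}q_jG(\mathbf y-\mathbf e_j)\ge P_p(\mathbf y)\sum_{j:y_j>0}\frac{q_j^2}{p_j}\ge P_p(\mathbf y).
$$

Take the supremum over $p$ and sum over $\mathbf y$. On the left, each $\mathbf x$ with total $N$ receives the coefficient $\sum_j(x_j+1)/(N+1)=(N+J)/(N+1)$. This proves the first assertion. The second follows from $1+(J-1)/(N+1)\le(1+1/N)^{J-1}$ for $N\ge1$. $\square$

We can now measure the failure of (8) in terms of $J$. Let $E(k,J)$ be the supremum of

$$
C_{\mathcal A[\mathcal B]}(km)-C_{\mathcal A}(km)-k\,C_{\mathcal B}(m)
$$

over all $m\ge1$, all trees $\mathcal A$ with $k$ categories, and all trees $\mathcal B$ with $J$ categories. Put $\beta_k=\max_{1\le r<k}r\ln(k/r)$, where $r$ is an integer. This constant lies between $(k\ln2)/3$ and $k/e$.

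**Proposition 8.** *For $k\ge2$ and $J\ge5$,*

$$
\frac{J-3}2\,\beta_k-\frac k2\ln(4J)\ \le\ E(k,J)\ \le\ (J-1)\beta_k.
$$

*The lower bound remains valid when $\mathcal B$ is required to be identified and to have one parameter.*

*Proof.* Suppose exactly $r$ of the $N_i$ in (7) exceed $m$, so that $r<k$. By monotonicity and Proposition 7,

$$
\sum_i\big(C_{\mathcal B}(N_i)-C_{\mathcal B}(m)\big)\le(J-1)\sum_{i:N_i>m}\ln\frac{N_i}m\le(J-1)\beta_k.
$$

The last step uses the concavity of the logarithm. This proves the upper bound.

For the lower bound, put $d=J-3\ge2$ and use the categories $0,1,\dots,d+1$. Let $\mathcal S$ be the family of all distributions supported on $\{0,1\}$. Let $\mathcal H$ be the family of all distributions giving probability $1-\delta$ to category $0$. Then

$$
Z_{\mathcal S}(N)=R_2(N),\qquad Z_{\mathcal H}(N)=E\,R_{d+1}(V),\qquad V\sim\mathrm{Binomial}(N,\delta).
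$$

For each fixed $j$, $R_j(N)\sim c_jN^{(j-1)/2}$ with a constant $c_j>0$ (Xie & Barron, 2000). For large $m$, choose $\delta$ so that

$$
c_{d+1}(m\delta)^{d/2}=c_2m^{1/2}=:z_m.
$$

Then $\delta\to0$ and $m\delta\to\infty$.

Fix $\lambda>0$ and let $N=\lfloor\lambda m\rfloor$. The ratio $V/(N\delta)$ tends to $1$ in probability, and each of its moments stays bounded. Hence $Z_{\mathcal H}(N)\sim\lambda^{d/2}z_m$, while $Z_{\mathcal S}(N)\sim\lambda^{1/2}z_m$. For the union $\mathcal U=\mathcal S\cup\mathcal H$, it follows that

$$
Z_{\mathcal U}(m)\le(2+o(1))z_m,\qquad Z_{\mathcal U}(\lfloor\lambda m\rfloor)\ge(1-o(1))\max(\lambda^{d/2},\lambda^{1/2})\,z_m. \tag{12}
$$

The sets $\mathcal S$ and $\mathcal H$ are compact and convex, and they intersect. Choose a likelihood maximizer in $\mathcal U$ for each data set of size at most $km$, and join these finitely many points by a path in $\mathcal U$. The path has the same complexity as $\mathcal U$ at every $N\le km$. By Lemma 3, there is an identified one-parameter tree $\mathcal B_m$ with $J$ categories whose complexity differs from it by at most $1/m$ at these sample sizes.

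Let $r$ attain $\beta_k$, and set

$$
\lambda_i=\frac kr\Big(1-\frac1J\Big)\quad(i\le r),\qquad\lambda_i=\frac k{J(k-r)}\quad(i>r).
$$

These numbers sum to $k$. Let $\mathcal A$ be a parameter-free tree with category probabilities $\lambda_i/k$, so that $C_{\mathcal A}=0$.

For fixed $\tau\in(0,1)$, the probability that $N_i\ge(1-\tau)\lambda_im$ for all $i$ tends to $1$. Apply (6), monotonicity and (12). Letting $m\to\infty$ and then $\tau\to0$ gives

$$
E(k,J)\ge\frac{dr}2\ln\Big[\frac kr\Big(1-\frac1J\Big)\Big]+\frac{k-r}2\ln\frac k{J(k-r)}-k\ln2.
$$

Since $d\ln(1-1/J)\ge-1\ge-\ln J$ and $k/(k-r)\ge1$, the right-hand side is at least $\frac d2\beta_k-\frac k2\ln(4J)$. $\square$

Once $J$ exceeds an absolute constant, the largest error in (8) is therefore of order $kJ$. The two bounds differ by a factor tending to two, and we have not determined the exact constant.

## Conclusions

We have described the constraints that relate the NML complexities of one MPT model across designs of bounded size, including designs with several trees and merged categories. The monotonicity and subadditivity results of WMB can be strengthened to fractional subadditivity and no further (Propositions 1 and 2). For a single tree, complexity must not decrease and complexity per observation must not increase, and every sequence with these properties can be approximated (Proposition 3). Concavity is not among the general constraints. The equal allocation bound holds for uBMPT subtrees, but in general its coefficient must be nearly doubled (Propositions 4 and 5).

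The extremal trees are large and are not offered as theories of cognition. They show that a sharper bound must use information beyond identifiability and the number of parameters. The number of categories is one such piece of information, since it limits both how long complexity can stay level and how quickly it can rise (Propositions 6 to 8). An exact description of the attainable profiles for a fixed number of categories remains open.

## Appendix: Three Lemmas

Lemma 1 is the finite case of Finner's (1992) inequality. Lemma 2 is the linear programming argument of Bondareva and Shapley, in the form used for fractionally subadditive functions by Feige (2009). Lemma 3 expresses Bernstein's polynomial approximation as a processing tree. Proofs are included for completeness.

**Lemma 1.** *Let $x_1,\dots,x_N$ range over finite sets, let $g_A\ge0$ be a function of $x_A$, and let the $\lambda_A$ be as in Proposition 1. Omitting factors with $\lambda_A=0$,*

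$$
\sum_{x_1,\dots,x_N}\prod_Ag_A(x_A)^{\lambda_A}\le\prod_A\Big(\sum_{x_A}g_A(x_A)\Big)^{\lambda_A}.
$$

*Proof.* Only the factors with $N\in A$ depend on $x_N$, and their exponents sum to $1$. Hölder's inequality gives

$$
\sum_{x_N}\prod_{A\ni N}g_A^{\lambda_A}\le\prod_{A\ni N}\Big(\sum_{x_N}g_A\Big)^{\lambda_A}.
$$

Repeat this step for $x_{N-1},\dots,x_1$. $\square$

**Lemma 2.** *Let $f\in\Gamma_n$, and let $\mathbf t=(t_1,\dots,t_N)\in\mathcal D_n$ be nonempty. There are weights with $0\le w_i\le f(t_i)$, $\sum_iw_i=f(\mathbf t)$, and $\sum_{i\in A}w_i\le f(\mathbf t_A)$ for every $A$.*

*Proof.* Maximize $\sum_iw_i$ over real vectors satisfying $\sum_{i\in A}w_i\le f(\mathbf t_A)$ for all nonempty $A$. The dual program minimizes $\sum_A\lambda_Af(\mathbf t_A)$ subject to $\lambda_A\ge0$ and $\sum_{A\ni i}\lambda_A=1$ for each $i$. By property (b) its value is at least $f(\mathbf t)$, and weight $1$ on the full set attains this value. Duality gives a feasible $w$ with $\sum_iw_i=f(\mathbf t)$.

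The constraint for $A=\{i\}$ gives $w_i\le f(t_i)$. The constraint for the complement $A$ of $\{i\}$ gives $w_i\ge f(\mathbf t)-f(\mathbf t_A)$, which is nonnegative by property (a). $\square$

**Lemma 3.** *Let $\gamma$ be a continuous map from $[0,1]$ to the distributions on a finite set, and let $*$ be a new category. For each integer $D\ge1$, the probabilities*

$$
p_D(*\mid\theta)=\frac\theta{D+1},\qquad p_D(x\mid\theta)=\Big(1-\frac\theta{D+1}\Big)\sum_{i=0}^D\binom Di\theta^i(1-\theta)^{D-i}\,\gamma(i/D)(x)
$$

*are those of a one-parameter BMPT model. The model is identified, and remains so when categories other than $*$ are combined. As $D\to\infty$, $p_D(\cdot\mid\theta)\to\gamma(\theta)$ uniformly in $\theta$, and uniformly over any equicontinuous family of curves.*

*Proof.* Any fixed distribution on a finite set is generated by a tree with numerical nodes only. Take a complete binary tree of depth $D$ with $\theta$ at every nonterminal node. At each endpoint reached by $i$ upper steps, attach a numerical tree generating $\gamma(i/D)$. Call the result $\mathcal T$.

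Now create a root labeled $1/(D+1)$. Its lower child is a copy of $\mathcal T$. Its upper child is a node labeled $\theta$, whose upper child is the leaf $*$ and whose lower child is another copy of $\mathcal T$. This tree has the stated probabilities, and the probability of $*$ determines $\theta$.

The sum in the statement is $E\,\gamma(V/D)(x)$, where $V$ is binomial with parameters $D$ and $\theta$. Since $\operatorname{Var}(V/D)\le1/(4D)$, Chebyshev's inequality gives uniform convergence at a rate that depends only on the modulus of continuity of $\gamma$. $\square$
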